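# False Discoveries Are Transient on Bregman Paths: Model Selection up to the Donoho–Tanner Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized Bregman iterations compute a sparse regularization path in a single run. The path is known to select the true model under the Irrepresentable Condition (IRR), which the Lasso also needs. We show that the two paths differ sharply when IRR fails. In linear regression with a Gaussian design and proportional sample size, dimension and sparsity, every Lasso solution misclassifies a constant fraction of the variables, even without noise. The Bregman path admits false variables too, but it later drops almost all of them. Below the Donoho–Tanner threshold and at a sufficiently large constant signal-to-noise ratio, the early-stopped iterate has false discovery proportion arbitrarily close to zero and true positive proportion arbitrarily close to one. Its estimation error is also arbitrarily close to that of the oracle estimator, in ratio. This holds for every well-conditioned covariance and every effect size distribution with a finite second moment, with no extra thresholding or refitting. For the limit dynamics the threshold is sharp.

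## 1 Introduction

A sparse regression procedure usually returns a path of models, and the path is useful for selection only if one of them is close to the truth. Consider
$$y=X\beta^\star+\sigma\epsilon,\qquad X\in\mathbb R^{n\times p},\quad \epsilon\sim N(0,I_n), \tag{1.1}$$
where $\beta^\star$ has support $S$ of size $s$. The standard path is that of the Lasso,
$$\hat\beta_\lambda\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad\lambda>0. \tag{1.2}$$
We measure selection by
$$\mathrm{Err}(\beta):=\frac1s\,\#\{j:\ \mathrm{sign}(\beta_j)\ne\mathrm{sign}(\beta_j^\star)\}.$$
If $\mathrm{Err}(\beta)\le\eta<1$, the false discovery proportion (FDP) is at most $\eta$ and the true positive proportion (TPP) is at least $1-\eta$. We study *linear sparsity*, where $n$, $p$ and $s$ are proportional.

**Example 1** (Independent design). Let $X$ have i.i.d. $N(0,1/n)$ entries. Exact selection by the Lasso requires IRR (Zhao and Yu, 2006), and hence about $2s\log(p-s)$ samples (Wainwright, 2009). Under linear sparsity, Su, Bogdan and Candès (2017) proved that even approximate selection fails. FDP and $1-\mathrm{TPP}$ cannot both be small on the Lasso path, whatever the signal strength.

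**Example 2** (Correlated design). Let the rows of $X$ be i.i.d. $N(0,\Sigma/n)$, as in Celentano, Montanari and Wei (2023). Now IRR may fail already for $\Sigma$. Basis pursuit still recovers $\beta^\star$ from noiseless data when $n$ exceeds a critical value $n^\star$, the Donoho–Tanner threshold (Donoho and Tanner, 2009; Amelunxen et al., 2014).

Huang and Yao (2018) proposed *Generalized Linearized Bregman Iterations* (GLBI) as a unified replacement for penalized paths. For the squared loss, GLBI is the iteration of Yin et al. (2008):
$$z_{k+1}=z_k+\delta X^T(y-X\beta_k),\qquad \beta_{k+1}=\kappa\,\mathcal S(z_{k+1},1),\qquad z_0=\beta_0=0, \tag{1.3}$$
where $\mathcal S(z,1)=\mathrm{sign}(z)(|z|-1)_+$ entrywise. With time $t=k\delta$, its limit as $\delta\to0$ and $\kappa\to\infty$ is the inverse scale space dynamics (GISS)
$$\dot\rho(t)=X^T(y-X\beta(t)),\qquad\rho(t)\in\partial\|\beta(t)\|_1,\qquad\rho(0)=0. \tag{1.4}$$

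Osher et al. (2016) and Huang and Yao (2018) proved that these paths contain the true model under IRR, and that the limit dynamics removes the bias of the Lasso. Their proofs show that no false variable enters before the stopping time. This leaves open whether the path can *select* well where the Lasso cannot. We prove that it can, in both examples, all the way down to $n^\star$ samples.

***Why do false variables leave the path?***

Both methods move a dual point in the polytope $\mathcal P=\{u:\|X^Tu\|_\infty\le1\}$. Variable $j$ can be selected only while the point lies on a face $|X_j^Tu|=1$. The dual point of the Lasso is the projection of $y/\lambda$ onto $\mathcal P$, so it has no memory. The dual point of GISS is dragged through $\mathcal P$ by the constant force $y$.

The memory of this motion is visible in the IRR of Huang and Yao, which bounds the running supremum of a path integral so that null faces are never reached. We let them be reached and study what happens afterwards.

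At late times the motion is driven by the few true variables that have not yet arrived. Their proportion tends to zero, but we prove that it stays positive at every fixed time. The remaining displacement therefore takes arbitrarily many nearly orthogonal directions, on smaller and smaller scales. A null variable can finish on its face only if none of these displacements pulls it away, and almost no null variable manages this.

Thresholding a penalized estimator is another way to select well down to $n^\star$ (Wang, Weng and Maleki, 2020; Tardivel and Bogdan, 2022). Our result concerns the support of the unmodified iteration (1.3). Huang et al. (2016) weaken IRR for structural sparsity by splitting variables. Gao et al. (2025) prove model consistency of dual ascent under the assumption that the limiting dual point is nondegenerate. Theorem 3 below shows that, up to a small fraction of coordinates, the dynamics produces such a point by itself. Risk bounds for early-stopped mirror descent, such as those of Wegel, Kur and Rebeschini (2025), do not address the support.

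## 2 Path Consistency of GLBI under Linear Sparsity

Let $\rho^\star=\mathrm{sign}(\beta^\star)$. Let $\beta^o$ be the *oracle estimator*, the least squares estimator supported on $S$. Define
$$\mathcal C=\{h:\ \rho^{\star T}h+\|h_{S^c}\|_1\le0\},\qquad n^\star=\mathbb E\,\|\mathrm{Proj}_{\Sigma^{1/2}\mathcal C}(N(0,I_p))\|_2^2 .$$
Thus $n^\star$ is the statistical dimension of $\Sigma^{1/2}\mathcal C$. For $\Sigma=I$ it gives the classical Donoho–Tanner curve.

### 2.1 Basic Assumptions

We consider a sequence of problems with $n\to\infty$, deterministic $\beta^\star$, and a fixed constant $K\ge2$. "With high probability" means with probability tending to one.

**Assumption 1** (Design). The rows of $X$ are i.i.d. $N(0,\Sigma/n)$ and independent of $\epsilon$, and
$$K^{-1}I\preceq\Sigma\preceq KI,\qquad K^{-1}\le n/p\le K,\qquad K^{-1}\le s/p\le1-K^{-1}.$$

**Assumption 2** (Signal). We have $\|\beta^\star\|_2^2\le Kp$, and
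$$\omega(a):=\limsup_{n}\ p^{-1}\#\{j\in S:|\beta^\star_j|\le a\}\longrightarrow0\quad\text{as }a\downarrow0 .$$

**Assumption 3** (Below the Donoho–Tanner threshold). $n^\star\le(1-K^{-1})n$.

*Remark 1.* Assumption 2 holds almost surely, for large $n$ and a suitable $K$, when the coefficients are i.i.d. from a fixed law with a finite second moment. This is the model of Su, Bogdan and Candès. It allows equal effect sizes as well as arbitrarily small ones.

### 2.2 Path Consistency Theorem

For GLBI write $\beta(k\delta)=\beta_k$. Times are multiples of $\delta$ unless stated otherwise. We set $1/0=\infty$.

**Theorem 1** (Consistency without IRR). *Under Assumptions 1–3, for every $\eta>0$ there are positive constants $T_0,c_0,\sigma_0,\kappa_0$, independent of $n$, for which the following holds with high probability. It holds simultaneously for all $0\le\sigma\le\sigma_0$, for GISS, and for GLBI with any $\kappa\ge\kappa_0$ and $0<\kappa\delta\|X\|_{\rm op}^2\le1$.*

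*Selection: $\mathrm{Err}(\beta(t))\le\eta$ for all $T_0\le t\le c_0/\sigma$.*

*Oracle accuracy: If $\sigma>0$ and $c_0/(2\sigma)\le t\le c_0/\sigma$, then*
$$\|\beta(t)-\beta^o\|_2\le\eta\,\|\beta^o-\beta^\star\|_2 .$$

*Stopping rule: If $\sigma>0$, the first time at which $\|y-X\beta(t)\|_2\le\sigma\sqrt n$ lies in $[T_0,c_0/\sigma]$.*

The next theorem shows that the Lasso has no such point, that the success of GISS comes from dropping variables, and that the threshold in Assumption 3 is sharp.

**Theorem 2** (Lower bounds). *Under Assumption 1 there is $c=c(K)>0$ such that, with high probability, the following hold for all $\sigma\ge0$.*

*Lasso: $\mathrm{Err}(\hat\beta_\lambda)\ge c$ for all $\lambda>0$.*

*Early false discoveries: If GISS has $\mathrm{Err}(\beta(t))\le c$, then at least $cs$ null variables have been selected at some time before $t$.*

*Sharpness: If $n^\star\ge(1+K^{-1})n$, then GISS has $\mathrm{Err}(\beta(t))\ge c$ for all $t$.*

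For $\Sigma=I$, the first statement is a qualitative form of the theorem of Su, Bogdan and Candès. Theorem 1 is proved in Appendix C, by comparison with the noiseless dynamics of Appendix B. Theorem 2 is proved in Appendix E.

*Remark 2.* In our normalization, the sign consistency theorem of Huang and Yao requires IRR and $\min_{j\in S}|\beta_j^\star|/\sigma\gtrsim\log s\,\sqrt{\log p}$, and it gives exact signs. Theorem 1 gives all but $\eta s$ signs, with no logarithmic factor in the sample size or the signal strength.

*Remark 3.* Theorem 1 is qualitative: the proof gives very poor dependence of the constants on $\eta$. It also uses the squared loss, for which the dual dynamics is nonexpansive. We make no claim for the logistic or Ising losses.

# Supplementary Material

For vectors of any length, and for index sets $J$, put
$$\langle a,b\rangle=a^Tb/p,\qquad\|a\|=\|a\|_2/\sqrt p,\qquad\|a\|_{\bar1}=\|a\|_1/p,\qquad\mu(J)=|J|/p .$$
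Then $\|a\|_{\bar1}\le\mu(\mathrm{supp}\,a)^{1/2}\|a\|$. Distances refer to $\|\cdot\|$. The positive constants $C,c$ depend only on $K$ and may change from line to line. We write $P_S$ for the projection onto the range of $X_S$. Assumptions 1–3 are in force in Appendices A–D.

## A Dual Dynamics of GLBI and GISS

We treat GISS as the case $\kappa=\infty$, $\delta=0$. It has a solution with piecewise constant $\beta$, and $\rho$ and $X\beta$ are unique (Osher et al., 2016, Theorem 2.1). Almost surely the columns of $X$ are in general position, so $\beta$ is unique as well.

For GLBI put $\rho_k=z_k-\beta_k/\kappa\in\partial\|\beta_k\|_1$, and keep $\beta$ and $\rho$ constant on $[k\delta,(k+1)\delta)$. In both cases let
$$r(t)=y-X\beta(t),\qquad u(t)=\int_0^tr(t')\,dt' .$$
At grid times, $X^Tu=\rho+\beta/\kappa$.

GLBI is gradient descent in $u$, with step $\delta$, on
$$f(u)=-\langle y,u\rangle+\tfrac\kappa2\|\mathcal S(X^Tu,1)\|^2$$
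(Yin, 2010). This function is convex and its gradient is $1/\delta$-Lipschitz. GISS is the gradient flow of $f(u)=-\langle y,u\rangle$ restricted to $\mathcal P$.

Call $(\tilde u,b)$ *compatible* if $X^T\tilde u-b/\kappa\in\partial\|b\|_1$. Then $Xb-y\in\partial f(\tilde u)$. The following estimates are standard.

**Lemma 1.** *The norm $\|r(t)\|$ is nonincreasing. If $(\tilde u,b)$ is compatible, $G=\|y-Xb\|$ and $t>t_0$, then*
$$\|u(t)-\tilde u\|\le\|u(t_0)-\tilde u\|+(t-t_0)G, \tag{A.1}$$
$$\Big(1-\frac\delta{t-t_0}\Big)\|r(t)\|^2\le G^2+\frac{\|u(t_0)-\tilde u\|^2}{(t-t_0)^2}. \tag{A.2}$$

*Proof.* For GLBI the map $I-\delta\nabla f$ is nonexpansive, which gives the first claim and (A.1). Convexity and cocoercivity give
$$f(u_k)-f(u_{k+1})\ge\delta\langle r_k,r_{k+1}\rangle\ge\delta\|r_{k+1}\|^2 .$$
We also have the usual descent inequality
$$2\delta\,(f(u_{k+1})-f(\tilde u))\le\|u_k-\tilde u\|^2-\|u_{k+1}-\tilde u\|^2 .$$
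Summing, with $\tau=t-t_0$,
$$2\tau\,(f(u(t))-f(\tilde u))+\tau(\tau-\delta)\|r(t)\|^2+\|u(t)-\tilde u\|^2\le\|u(t_0)-\tilde u\|^2 .$$
Now use $f(u(t))-f(\tilde u)\ge-G\|u(t)-\tilde u\|$ and complete the square.

For GISS, a convex gradient flow has nonincreasing speed and satisfies $\frac d{dt}f(u)=-\|r\|^2$ and $\frac d{dt}\frac12\|u-\tilde u\|^2\le f(\tilde u)-f(u)$ (Brézis, 1973). The same argument applies with integrals. ∎

Let $Z=\partial\|\beta^\star\|_1$ and $F_\xi=\{u:X^Tu-\xi\in Z\}$.

**Lemma 2** (Dual certificates). *There are constants $\gamma\in(0,1)$ and $R$, depending only on $K$, and an event $\mathcal E$ of high probability on which $c\le\|X\|_{\rm op}\le C$, $\|\epsilon\|\le C$, and the following hold.*

*(a) For every $\xi\in\mathbb R^p$ with $\|\xi\|\le\gamma$, there is $\bar u_\xi\in F_\xi$ with $\|\bar u_\xi\|\le R$ and $\|(X^T\bar u_\xi-\xi)_{S^c}\|_\infty\le1-\gamma$.*

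*(b) If $\|\xi\|\le\gamma/2$, then $\mathrm{dist}(u,F_\xi)\le C(1+\|u\|)\,\mathrm{dist}(X^Tu-\xi,Z)$ for all $u$.*

*(c) $\|h\|\le C(\|Xh\|+\|h_{S^c}\|_{\bar1})$ for all $h$.*

*Proof.* The norm bounds are standard. By Gordon's (1988) inequality, with probability at least $1-e^{-x^2/2}$, a standard Gaussian $n\times p$ matrix stretches every vector of a cone of statistical dimension $n^\star$ by at least $\sqrt{n-1}-\sqrt{n^\star}-x$. So with high probability $\|Xh\|\ge c\|h\|$ on $\mathcal C$.

Put $g(h)=\langle\rho^\star,h\rangle+\|h_{S^c}\|_{\bar1}$. Since $h-(p/s)g(h)_+\rho^\star\in\mathcal C$, we get $\|h\|\le C(\|Xh\|+g(h)_+)$. If $g(h)<0$, then $-g(h)\le\|h\|\le C\|Xh\|$. Hence there are $\gamma,R$ with
$$2\gamma\|h\|\le g(h)+R\|Xh\|\qquad\text{for all }h. \tag{A.3}$$

For (a), (A.3) shows that the sublinear function
$$h\mapsto\langle\rho^\star+\xi,h\rangle+(1-\gamma)\|h_{S^c}\|_{\bar1}+R\|Xh\|$$
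is nonnegative. Its subdifferential at $0$ therefore contains $0$, which is (a).

For (b) we use the convexity argument of Robinson (1975). Let $X^Tu-\xi+e$ be the point of $Z$ nearest to $X^Tu-\xi$, and suppose $e\ne0$. Put $\xi'=\xi+\gamma e/(2\|e\|)$, and define $\alpha\in(0,1)$ by $(1-\alpha)\|e\|=\alpha\gamma/2$. Then $(1-\alpha)u+\alpha\bar u_{\xi'}$ lies in $F_\xi$, within $2\|e\|(\|u\|+R)/\gamma$ of $u$.

For (c), insert $g(h)\le\langle\bar u_0,Xh\rangle+2\|h_{S^c}\|_{\bar1}$ into (A.3). ∎

From now on $\sigma\le1$, and $\kappa$ exceeds a large constant. On $\mathcal E$ we then have $\delta\le C/\kappa\le1/2$ and $\|\beta^\star\|/\kappa\le\gamma/2$. Let
$$U(t)=\{j\in S:\ \mathrm{sign}(\beta_j(t))\ne\rho_j^\star\}.$$

**Lemma 3.** *On $\mathcal E$, for $t\le1/\sigma$, we have $\|u(t)\|\le C$ and*
$$\|\beta(t)-\beta^\star\|\le C(\|r(t)\|+\sigma)\le C/(1+t). \tag{A.4}$$
*Moreover, for each fixed $T\ge1$ and all large $n$,*
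$$\mu(U(t))\le\psi(T):=\omega(T^{-1/2})+C/T\qquad(T\le t\le1/\sigma). \tag{A.5}$$

*Proof.* Let $\bar u=\bar u_{\beta^\star/\kappa}$. The pair $(\bar u,\beta^\star)$ is compatible, with $G\le C\sigma$. Lemma 1 gives the bounds on $u$ and $r$. Put $h=\beta(t)-\beta^\star$ and $\bar\rho=X^T\bar u-\beta^\star/\kappa$. Coordinatewise monotonicity of the subdifferential gives
$$\langle Xh,u(t)-\bar u\rangle=\langle h,\rho(t)-\bar\rho\rangle+\|h\|^2/\kappa\ge\gamma\|h_{S^c}\|_{\bar1}. \tag{A.6}$$
By Lemma 2(c), $\|h\|\le C\|Xh\|$, which proves (A.4). Finally $|h_j|\ge|\beta_j^\star|$ on $U(t)$. Counting separately the indices with $|\beta_j^\star|\le T^{-1/2}$ gives (A.5). ∎

## B Path Consistency of Noiseless GISS

In this section $\sigma=0$ and $\kappa=\infty$. Write $F=F_0$, and define the *deficit*
$$d(t)=\rho_S^\star-\rho_S(t).$$
It is supported on $U(t)$, and its entries are bounded by $2$.

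### B.1 Properties of the Dynamics

We work on $\mathcal E$. By (A.1), $\|u(t)-u'\|$ is nonincreasing for each $u'\in F$. For fixed $n$, (A.4) shows that $U(t)$ is eventually empty. So $u$ reaches a point $u^\infty\in F$ and stays there, with $\beta=\beta^\star$ from then on. The remaining displacement is
$$v(t):=u^\infty-u(t)=Xh(t),\qquad h(t):=\int_t^\infty(\beta^\star-\beta(t'))\,dt' .$$

**Lemma 4.** *For all $t\ge0$ and $u'\in F$,*
$$c\|d(t)\|\le\|v(t)\|\le C\|d(t)\|, \tag{B.1}$$
$$\langle v(t),u^\infty-u'\rangle\le\tfrac12\|v(t)\|^2, \tag{B.2}$$
$$\gamma\|h_{S^c}(t)\|_{\bar1}\le\tfrac12\|v(t)\|^2+\langle v(t),\bar u_0-u^\infty\rangle. \tag{B.3}$$

*Proof.* Squaring $\|u^\infty-u'\|\le\|u(t)-u'\|$ gives (B.2). The same inequality gives $\|v(t)\|\le2\,\mathrm{dist}(u(t),F)$. Together with Lemma 2(b) and $X_S^Tv=d$, this proves (B.1). By (A.6),
$$\tfrac d{dt}\tfrac12\|u-\bar u_0\|^2\le-\gamma\|\beta_{S^c}\|_{\bar1},$$
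and integrating over $[t,\infty)$ gives (B.3). ∎

The randomness of the design enters through two further facts, proved in Appendix D.

**Proposition 1** (Late variables). *For every $T>0$ there is $\theta(T)>0$ such that $\|d(T)\|\ge\theta(T)$ with high probability.*

**Proposition 2** (Uncertainty principle). *For every $\eta>0$ there is $\zeta>0$ such that, with high probability,*
$$\|h_{S^c}\|_{\bar1}+\|X_{S\cup J}^TXh\|_{\bar1}\ge\zeta\|Xh\|$$
*for all $h\in\mathbb R^p$ and all $J\subseteq S^c$ with $\mu(J)\ge\eta$.*

### B.2 Main Result on GISS

**Theorem 3** (Near nondegeneracy of the limit). *For every $\eta>0$ there is $\nu\in(0,1)$ such that, with high probability,*
$$J:=\{j\notin S:\ |X_j^Tu^\infty|\ge1-\nu\}\quad\text{satisfies}\quad\mu(J)<\eta .$$

The idea is as follows. By (B.2), the direction from which $u$ approaches $u^\infty$ is asymptotically normal to $F$. This is a known property of Fejér monotone sequences (Bauschke, Krishan Lal and Wang, 2023). But the deficits at well separated times are nearly orthogonal, so an average of such directions is also nearly tangent to $F$. The average must therefore be small, and Proposition 2 forbids this when $J$ is large.

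*Proof.* **Step 1: separated scales.** Fix an integer $m\ge2$. For deterministic times $1\le t_1<\dots<t_m$ put
$$v_i=v(t_i),\qquad e_i=v_i/\|v_i\|,\qquad q_i=X_S^Te_i=d(t_i)/\|v_i\| .$$
By (A.5), (B.1) and Proposition 1, with high probability
$$c\,\theta(t_i)\le\|v_i\|\le C\sqrt{\psi(t_i)},$$
$$\|q_i\|\le C,\qquad\|q_i\|_{\bar1}\le C\sqrt{\psi(t_i)},\qquad\|q_i\|_\infty\le C/\theta(t_i).$$
Recall that $\psi(t)\to0$, and that $|\langle q_l,q_i\rangle|\le\|q_l\|_\infty\|q_i\|_{\bar1}$. We can therefore choose the times one after another, and then $\nu$, all independent of $n$, so that with high probability
$$\|v_i\|\le\frac1m,\qquad\|q_i\|_{\bar1}\le\frac1m,\qquad\nu\le\frac{\|v_i\|}m\qquad\text{for all }i, \tag{B.4}$$
$$\|v_i\|\le\frac{\|v_l\|}m,\qquad|\langle q_l,q_i\rangle|\le\frac1m\qquad\text{for all }l<i. \tag{B.5}$$

**Step 2: the directions cancel.** Let $E_i=e_1+\dots+e_i$. By (B.5),
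$$\|X_S^TE_i\|^2\le Ci+i^2/m\le Ci .$$
Fix $i<m$ and put $\tau=\|v_i\|/i$. The point $u^\infty-\tau E_i$ is the average of the points $u^\infty-\|v_i\|e_l$ over $l\le i$. Each of these lies on the segment from $u^\infty$ to $u(t_l)$. So the average lies in $\mathcal P$ and has norm at most $C$. By Lemma 2(b) there is $u'\in F$ with
$$\|u^\infty-\tau E_i-u'\|\le C\tau\sqrt i .$$
Apply (B.2) at time $t_{i+1}$ with this $u'$, and divide by $\|v_{i+1}\|$:
$$\tau\langle e_{i+1},E_i\rangle\le\tfrac12\|v_{i+1}\|+C\tau\sqrt i .$$
Since $\|v_{i+1}\|\le\tau$ by (B.5), we get $\|E_{i+1}\|^2\le\|E_i\|^2+C\sqrt i$. Hence
$$\|E_m\|/m\le Cm^{-1/4}. \tag{B.6}$$

**Step 3: sign constraints.** Let $\chi_j=\mathrm{sign}(X_j^Tu^\infty)$ on $J$, and $\chi_j=0$ elsewhere. For $j\in J$ we have $\chi_jX_j^Tv_i\ge-\nu$, because $u(t_i)\in\mathcal P$. Thus $\chi_jX_j^Te_i\ge-1/m$, and
$$\|X_J^Te_i\|_{\bar1}\le\langle X\chi,e_i\rangle+2/m .$$
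Put $h_i=h(t_i)/\|v_i\|$, so that $Xh_i=e_i$. Adding (B.3) and the bound on $q_i$ in (B.4) gives
$$\|(h_i)_{S^c}\|_{\bar1}+\|X_{S\cup J}^TXh_i\|_{\bar1}\le\big\langle X\chi+\gamma^{-1}(\bar u_0-u^\infty),\,e_i\big\rangle+C/m .$$
The vector paired with $e_i$ does not depend on $i$ and has norm at most $C$. By (B.6), the right side averages to at most $Cm^{-1/4}$. If $\mu(J)\ge\eta$, Proposition 2 says that every left side is at least $\zeta$. Choosing $m$ with $Cm^{-1/4}<\zeta$ rules this out. ∎

## C Path Consistency of GLBI

*Proof of Theorem 1.* Take $\eta$ small and put $\eta_1=\sqrt{\eta\log(e/\eta)}$. It suffices to prove the theorem with $C\eta_1$ in place of $\eta$. Denote noiseless GISS by $u^0,\rho^0,\beta^0$, and take $\nu,J$ from Theorem 3. None of the events used below depends on $\sigma$, $\kappa$ or $\delta$.

**Comparison.** By Lemma 3 and $\delta\le C/\kappa$, we have $\|X^Tu(t)-\rho(t)\|\le C/\kappa$ for all real $t\le1/\sigma$. Since $\langle\beta-\beta^0,\rho-\rho^0\rangle\ge0$,
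$$\tfrac d{dt}\tfrac12\|u-u^0\|^2=\sigma\langle\epsilon,u-u^0\rangle-\langle\beta-\beta^0,X^Tu-\rho^0\rangle\le C(\sigma+1/\kappa).$$
Therefore
$$\|u(t)-u^0(t)\|^2\le Ct(\sigma+1/\kappa). \tag{C.1}$$

Let $T_0\ge1$. We use (C.1) only up to the first grid time $t_0\ge T_0$. At that time $\|u^0(t_0)-u^\infty\|\le C\sqrt{\psi(T_0)}$, by (B.1) and (A.5). Lemma 2(b) gives $\tilde u\in F_{\beta^\star/\kappa}$ within $C/\kappa$ of $u^\infty$. Applying (A.1) to the compatible pair $(\tilde u,\beta^\star)$ yields
$$\|u(t)-u^\infty\|\le C\Big(\sqrt{\psi(T_0)}+\sqrt{T_0(\sigma+1/\kappa)}+\sigma t\Big)\qquad(T_0\le t\le1/\sigma). \tag{C.2}$$

**Selection.** If $j\notin S\cup J$ and $\beta_j(t)\ne0$, then $|X_j^Tu(t)|\ge1$, so $|X_j^T(u(t)-u^\infty)|\ge\nu$. Hence
$$\mu(\mathrm{supp}\,\beta(t)\setminus S)\le\eta+C\|u(t)-u^\infty\|^2/\nu^2 .$$
Choose $T_0$ large and $c_0\le1$ small, and then $\kappa_0$ large and $\sigma_0$ small, with $T_0+1\le c_0/(6\sigma_0)$. By (C.2) and (A.5), for $T_0\le t\le c_0/\sigma$,
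$$\mu(\mathrm{supp}\,\beta(t)\setminus S)\le2\eta,\qquad\mu(U(t))\le\eta. \tag{C.3}$$
So $\mathrm{Err}(\beta(t))\le3K\eta$. Below we keep $T_0$ and $c_0$ fixed, and decrease $\sigma_0$ and increase $\kappa_0$ as needed.

**Oracle accuracy.** Put $r^o=y-X\beta^o=\sigma(I-P_S)\epsilon$. By Lemma 2(c), the vectors $X^Tr^o/\sigma$ and $(\beta^o-\beta^\star)/\sigma$ are images of $\epsilon$ under matrices that depend only on $X$ and have norm at most $C$. Gaussian concentration and a union bound over sets $E$ with $\mu(E)\le2\eta$ give, with high probability,
$$\|(X^Tr^o)_E\|+\|(\beta^o-\beta^\star)_E\|\le C\eta_1\sigma\quad\text{for all such }E. \tag{C.4}$$
With high probability we also have $c\sigma\le\|\beta^o-\beta^\star\|\le C\sigma$ and $\|r^o\|_2^2\le\sigma^2(n-s/2)$.

Obtain $b$ from $\beta^o$ by setting to zero the entries with $\rho_j^\star\beta_j^o<0$. At such an entry, $|\beta_j^o-\beta_j^\star|=|\beta_j^o|+|\beta_j^\star|$. As in (A.5), these entries form a set of measure at most $\eta$ when $\sigma_0$ is small. So (C.4) gives $\|b-\beta^o\|\le C\eta_1\sigma$, and
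$$\|y-Xb\|^2=\|r^o\|^2+\|X(b-\beta^o)\|^2\le\|r^o\|^2+C\eta_1^2\sigma^2 .$$
Every point of $F_{b/\kappa}$ is compatible with $b$.

Let $c_0/(2\sigma)\le t\le c_0/\sigma$, and take a grid time $t_1\in[t/3,t/2]$. By Lemmas 2(b) and 3,
$$\mathrm{dist}(u(t_1),F_{b/\kappa})\le C\Big(\frac{\|\beta(t_1)-b\|}\kappa+\sqrt{\mu(U(t_1))}\Big)\le C\Big(\frac{\sigma_0}{c_0}+\sqrt{\psi\big(c_0/(6\sigma_0)\big)}\Big).$$
For small $\sigma_0$ this is at most $c_0\eta_1$, and also $\delta\|r(t)\|^2/(t-t_1)\le C/t^3\le\eta_1^2\sigma^2$. Now (A.2) gives
$$\|r(t)\|^2\le\|r^o\|^2+C\eta_1^2\sigma^2. \tag{C.5}$$

Put $h=\beta(t)-\beta^o$, so that $r(t)=r^o-Xh$. Since $X_S^Tr^o=0$, (C.3)–(C.5) imply
$$\|Xh\|^2\le2\langle X^Tr^o,h\rangle+C\eta_1^2\sigma^2\le C\eta_1\sigma\|h\|+C\eta_1^2\sigma^2 .$$
Also $\|h_{S^c}\|_{\bar1}\le\sqrt{2\eta}\,\|h\|$, so Lemma 2(c) gives $\|h\|\le C\|Xh\|$ for small $\eta$. Hence $\|h\|\le C\eta_1\sigma\le C\eta_1\|\beta^o-\beta^\star\|$.

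**Stopping rule.** For small $\eta$, (C.5) gives
$$\|r(t)\|_2^2\le\sigma^2(n-s/2+C\eta_1^2p)\le\sigma^2n,$$
so the rule stops by time $c_0/\sigma$.

For the other direction let $\theta=\theta(T_0)$. By Proposition 1 and (C.1) at the real time $T_0$, we have $\|\rho_S^\star-\rho_S(T_0)\|\ge\theta/2$ once $\sigma_0$ and $1/\kappa_0$ are small. So $\mu(U(T_0))\ge\theta^2/16$. Choose $a>0$ with $\omega(a)<\theta^2/32$. Then $\|\beta(T_0)-\beta^\star\|\ge a\theta/6$ for large $n$, and (A.4) gives
$$\|r(T_0)\|\ge ca\theta-\sigma>\sigma\sqrt{n/p}$$
for small $\sigma_0$. Since $\|r\|$ is nonincreasing, the rule does not stop before $T_0$. ∎

## D Proofs of Propositions 1 and 2 on Gaussian Designs

### D.1 Late Variables

The proof is a leave-one-predictor-out argument, in the spirit of El Karoui (2018). We perturb one true column, at a constant cost in probability, so that it becomes almost orthogonal to the whole dual path. This either keeps the variable out of the model or lowers its total activity by a fixed amount. The second alternative can occur only a bounded number of times.

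*Proof of Proposition 1.* All paths here are noiseless GISS. Let $j$ be uniform on $S$ and independent of $X$. Define
$$A=\int_0^T|\beta_j(t)|\,dt,\qquad M=\max_{t\le T}|\rho_j(t)|,\qquad H=\int_0^T\big(|\beta_j^\star-\beta_j(t)|+\dot\rho_j(t)^2\big)dt .$$
On $\mathcal E$, the averages of $A$ and $H$ over $j$ are at most $CT$, by Lemma 3.

Let $u^{-}$ and $d^-$ be the dual path and the deficit for the design $X_{-j}$ and the response $X_{-j}\beta^\star_{-j}$. Monotonicity of the subdifferential in the coordinates other than $j$ gives
$$\tfrac d{dt}\tfrac12\|u-u^-\|_2^2\le(\beta_j^\star-\beta_j)X_j^T(u-u^-).$$
So on $\mathcal E$,
$$\max_{t\le T}\|u(t)-u^-(t)\|_2\le CH. \tag{D.1}$$
In particular $\|d(T)\|-\|d^-(T)\|\to0$ in probability.

**Step 1: conditioning on failure.** The constant $\theta$ is specified in Step 4. Suppose that $\mathbb P(\|d(T)\|<\theta)$ stays bounded below along a subsequence. Pass to a further subsequence on which $\|d(T)\|$ converges in law, and choose $\theta'\in(\theta,2\theta)$ that is not an atom of the limit. Then
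$$\mathbb Q=\mathbb P(\,\cdot\mid\|d^-(T)\|\le\theta'),\qquad\mathbb Q'=\mathbb P(\,\cdot\mid\|d(T)\|\le\theta')$$
are $o(1)$ apart in total variation, and both give $\mathcal E$ probability $1-o(1)$.

Under $\mathbb Q'$, the index $j$ is uniform given $X$. Under $\mathbb Q$, the law of $X_j$ given $(j,X_{-j})$ is the same as under $\mathbb P$. This law is $N(m_j,\tau_j^2I/n)$ with $K^{-1}\le\tau_j^2\le K$.

By Markov's inequality, $\mathbb Q(A\le a_0)\ge1/2$ for large $n$, where $a_0=CT$. We prove the following.

*Claim. There is $c_1=c_1(K)>0$ with this property. For each $\pi>0$ there is $\pi'=\pi'(\pi,T,K)>0$ such that, for each $a\le a_0$ and all large $n$,*
$$\mathbb Q(A\le a)\ge\pi\quad\Longrightarrow\quad\mathbb Q\big(M\le\tfrac12\ \text{ or }\ A\le a-c_1\big)\ge\pi' .$$

**Step 2: a column almost orthogonal to the path.** Let $\iota=\iota(T,K)\in(0,1/4)$ be a small constant, fixed in Step 3. For an integer $N$, put $t_i=iT/N$ and
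$$\widetilde W=\mathrm{span}\{u(t_i):1\le i\le N\},\qquad W=\mathrm{span}\{u^-(t_i):1\le i\le N\}.$$
The space $W$ depends only on $(j,X_{-j})$. Let $\tilde w=P_{\widetilde W}X_j$ and $w=P_W\tilde w$.

We have $\sum_{l}\|P_{\widetilde W}X_l\|_2^2\le N\|X\|_{\rm op}^2$ and $\mathbb E_{\mathbb Q}\|P_W(X_j-m_j)\|_2^2\le KN/n$. Take $L=C(1+T)/\pi$, which does not depend on $N$. By Markov's inequality, for large $n$, with $\mathbb Q$-probability at least $\pi/2$ the event $\mathcal E$ holds and
$$A\le a,\qquad H\le L,\qquad\|\tilde w\|_2^2\le\frac{LN}n,\qquad\|P_W(X_j-m_j)\|_2^2\le\frac{LN}n. \tag{D.2}$$

On this event, at the grid points, (D.1) gives
$$(X_j-w)^Tu(t_i)=(\tilde w-w)^Tu(t_i)=(\tilde w-w)^T(u(t_i)-u^-(t_i))=O(n^{-1/2}).$$
Between consecutive grid points, $X_j^Tu=\rho_j$ varies by at most $\sqrt{LT/N}$. Since $\|\dot u\|_2\le C\sqrt n$, the function $w^Tu$ varies by at most $CT\sqrt{L/N}$. Fix $N$ so that these two bounds sum to at most $\iota/3$.

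Now resample the component of $X_j$ in $W$:
$$X_j'=X_j-P_W(X_j-m_j)+\xi,\qquad\xi\sim N(0,\tau_j^2P_W/n),$$
with $\xi$ conditionally independent of $X_j$ given $(j,X_{-j})$. Let $X'$ be the resulting design. Under $\mathbb Q$, the pair $(j,X')$ has the same law as $(j,X)$.

On (D.2), the point $P_W(X_j-m_j)-w$ lies in $W$ and has Euclidean norm at most $2\sqrt{LN/n}$. Since $\dim W\le N$, the vector $\xi$ falls within $c\iota/\sqrt n$ of this point with conditional probability bounded below in terms of $L,N,\iota,K$. When it does, the bound $\|u\|_2\le C\sqrt n$ gives, for large $n$,
$$\|X_j'-X_j\|_2=O(n^{-1/2}),\qquad\max_{t\le T}|X_j'^Tu(t)|\le\iota. \tag{D.3}$$
So $\mathcal E$, (D.2) and (D.3) hold together with probability at least some $\pi'(\pi,T,K)>0$.

**Step 3: the activity decreases.** Use primes for the path with design $X'$ and response $X'\beta^\star$, and put $\Delta=u'-u$. Then
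$$\dot\Delta=(\beta_j^\star-\beta_j)(X_j'-X_j)-(\beta_j'-\beta_j)X_j'-\sum_{l\ne j}(\beta_l'-\beta_l)X_l .$$
For $l\ne j$ we have $X_l^T\Delta=\rho_l'-\rho_l$, so these terms do not increase $\|\Delta\|_2$. By (D.3), $|X_j'^T\Delta-\rho_j'|\le\iota$. Using $\beta_j'\rho_j'=|\beta_j'|$ and $|\rho_j'|\le1$, we obtain for $t\le T$
$$\tfrac12\|\Delta(t)\|_2^2+(1-\iota)\int_0^t|\beta_j'|\le(1+\iota)A+O(n^{-1/2})\max_{t'\le T}\|\Delta(t')\|_2. \tag{D.4}$$
This shows first that $\max\|\Delta\|_2=O(1)$, and then that the last term is $o(1)$.

Suppose $M'>1/2$, and let $t$ be the last time in $[0,T]$ with $|\rho_j'(t)|\ge1/2$. Then $\beta_j'=0$ on $(t,T]$, so the integral in (D.4) equals $A'$. Moreover
$$\|\Delta(t)\|_2\ge\frac{1/2-\iota}{\|X_j'\|_2}\ge2\sqrt{c_1}$$
for a constant $c_1=c_1(K)>0$. Hence $(1-\iota)A'\le(1+\iota)a-2c_1+o(1)$. Choose $\iota$ with $2\iota a_0/(1-\iota)\le c_1/2$. Then $A'\le a-c_1$ for large $n$. Since $(M',A')$ has the law of $(M,A)$, the Claim follows.

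**Step 4: iteration.** Put $\pi_0=1/2$ and $\pi_{l+1}=\pi'(\pi_l,T,K)/2$. Apply the Claim at the levels $a_0-lc_1$ in turn. At each level, either $\mathbb Q(M\le1/2)\ge\pi_{l+1}$, or the hypothesis of the Claim holds at the next level. The second alternative is impossible once the next level is negative. So for large $n$,
$$\mathbb Q(M\le1/2)\ge\pi_*:=\min_{l\le a_0/c_1+1}\pi_l,$$
and $\pi_*>0$ depends only on $T$ and $K$.

But $M\le1/2$ forces $|d_j(T)|\ge1/2$, so
$$\mathbb Q'(M\le1/2)\le4\theta'^2p/s\le16K\theta^2 .$$
This is a contradiction for $\theta=\sqrt{\pi_*/(32K)}$. ∎

### D.2 The Uncertainty Principle

We use the following fact here and in Appendix E. Let $E$ be a fixed index set and $B=(S\cup E)^c$. Let $w$ be a function of $(X_{S\cup E},\epsilon)$. Schur complements of $\Sigma$ are bounded below by $K^{-1}I$. Hence, given $(X_{S\cup E},\epsilon)$,
$$X_B^Tw\ \text{ is Gaussian with covariance }\succeq K^{-2}\|w\|^2I. \tag{D.5}$$

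*Proof of Proposition 2.* For $x\in\mathbb R^p$ define
$$\Lambda x=X_S(X_S^TX_S)^{-1}x_S+(I-P_S)X_{S^c}x_{S^c}.$$
On $\mathcal E$ we have $\|\Lambda\|_{\rm op}\le C$, by Lemma 2(c).

Suppose that $h$ and $J$ violate the proposition, with $\|Xh\|=1$ and $\zeta<1$. Put $x_S=X_S^TXh$ and $x_{S^c}=h_{S^c}$. Then $Xh=\Lambda x$ and $\|x\|_{\bar1}\le\zeta$. Lemma 2(c) also gives $\|x\|\le C$.

Setting to zero the entries with $|x_l|\le\sqrt\zeta$ changes $x$ by at most $\sqrt\zeta$ in norm, and leaves at most $\sqrt\zeta\,p$ nonzero entries. The vectors of this sparsity and of norm at most $C$ contain a deterministic $\sqrt\zeta$-net $\mathcal N$ with
$$\log|\mathcal N|\le Cp\sqrt\zeta\log(e/\zeta).$$
So some $x'\in\mathcal N$ satisfies $\|Xh-\Lambda x'\|\le C\sqrt\zeta$. For small $\zeta$ this gives
$$\|\Lambda x'\|\ge\tfrac12,\qquad\|X_J^T\Lambda x'\|_{\bar1}\le C\sqrt\zeta. \tag{D.6}$$

Now fix $x'\in\mathcal N$, with support $E$. The vector $\Lambda x'$ is a function of $X_{S\cup E}$. If $\|\Lambda x'\|\ge1/2$, then by (D.5) any $k$ given entries of $X_B^T\Lambda x'$ all lie in $[-\alpha,\alpha]$ with conditional probability at most $(C\alpha)^k$. The probability that at least $\eta p/4$ entries do so is therefore at most
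$$2^p(C\alpha)^{\eta p/4}\le e^{-p}$$
for a small $\alpha=\alpha(\eta,K)$.

Take $\zeta$ so small that $|\mathcal N|\le e^{p/2}$ and $\sqrt\zeta\le\eta/4$. With high probability, every $x'\in\mathcal N$ with $\|\Lambda x'\|\ge1/2$ and every $J\subseteq S^c$ with $\mu(J)\ge\eta$ then satisfy $\|X_J^T\Lambda x'\|_{\bar1}\ge\alpha\eta/2$. This contradicts (D.6) once $C\sqrt\zeta<\alpha\eta/2$. ∎

## E Proof of Theorem 2 on Lower Bounds

Only Assumption 1 is used in this section.

**Lemma 5.** *There is $c_2=c_2(K)>0$ such that, with high probability, no set $E$ with $\mu(E)\le c_2$ admits a point*
$$u\in\mathcal P\cap\mathrm{span}(X_{S\cup E},\epsilon)\quad\text{with}\quad X_{S\setminus E}^Tu=\rho^\star_{S\setminus E}.$$

*Proof.* Let $c_2\le1/(2K)$, and work on the event $\|X\|_{\rm op}\le C$. Such a point has $\|X^Tu\|^2\ge1/(2K)$, so $\|u\|\ge c_3$ for a constant $c_3>0$. Scaling it down gives a point of $\mathcal P$ of norm $c_3$ in the subspace
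$$V_E=\{u\in\mathrm{span}(X_{S\cup E},\epsilon):\ X_{S\setminus E}^Tu\in\mathbb R\,\rho^\star_{S\setminus E}\}.$$
This subspace is a function of $(X_{S\cup E},\epsilon)$ and has dimension at most $|E|+2$.

Condition on $(X_{S\cup E},\epsilon)$, and fix $w\in V_E$ with $\|w\|=c_3$. By (D.5), $X_B^Tw$ has the law of an $N(0,cI)$ vector plus an independent vector. Also $|B|\ge p/(2K)$. Hoeffding's inequality gives a constant $c_4>0$ such that, with probability at least $1-e^{-c_4p}$, at least $c_4p$ entries of $X_B^Tw$ exceed $2$ in absolute value. In that case $\mathrm{dist}(w,\mathcal P)\ge\sqrt{c_4}/C$.

Take a union bound over $E$ and over a net of the sphere of radius $c_3$ in $V_E$, with mesh half of this distance. There are at most $\exp(Cpc_2\log(e/c_2))$ terms for large $n$. For small $c_2$ the total probability tends to zero. ∎

*Proof of Theorem 2.* For the Lasso, let $u=(y-X\hat\beta_\lambda)/\lambda$, and let $E$ be the set of sign errors. By the optimality conditions, $u$ has the properties listed in Lemma 5. Hence $\mu(E)>c_2$.

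For GISS, let $u=u(t)$, and let $E$ consist of $U(t)$ and the null variables selected before time $t$. Again $\mu(E)>c_2$. The first two statements follow with any $c\le c_2/2$.

For sharpness, use the function $g$ from the proof of Lemma 2. For $\alpha\in(0,1)$ consider the convex cone
$$\mathcal C_\alpha=\{h:\ g(h)\le-\alpha\|h\|/(2K)\}.$$
If $h\in\mathcal C$, then $h-\alpha\|h\|\rho^\star\in\mathcal C_\alpha$. The norm of the projection of a vector onto a closed convex cone is its largest inner product with a point of the cone of norm at most one. So the statistical dimension $n_\alpha^\star$ of $\Sigma^{1/2}\mathcal C_\alpha$ satisfies
$$\sqrt{n^\star}\le(1+C\alpha)\sqrt{n_\alpha^\star}+C\alpha\sqrt p .$$
For a small constant $\alpha$, this gives $n_\alpha^\star\ge(1+1/(2K))n$.

By Amelunxen et al. (2014, Theorem I), a uniformly random subspace of codimension $n$ meets a convex cone nontrivially with high probability whenever the statistical dimension of the cone exceeds $n$ by a constant multiple of $p$. Applying this to $\Sigma^{1/2}\ker X$, we find $0\ne h\in\mathcal C_\alpha\cap\ker X$.

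Since $\rho(t)=X^Tu(t)$, we have $\langle\rho(t),h\rangle=0$. Therefore
$$-\frac\alpha{2K}\|h\|\ge g(h)\ge\langle\rho_S^\star-\rho_S(t),h_S\rangle\ge-2\sqrt{\mu(U(t))}\,\|h\| .$$
Thus $\mathrm{Err}(\beta(t))\ge\mu(U(t))\ge\alpha^2/(16K^2)$ for every $t$ and every $\sigma$. ∎
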